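# Iterated Data-Driven Trajectory Smoothing: Synchronization or Collapse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The data-driven smoother of Chazal, Chen, Guibas, Jiang and Sommer is best understood for traces that are sampled in step. In practice it is run repeatedly on traces that are not. We ask whether repetition brings the traces into step, and answer exactly for an odd number $N$ of noisy traces of a long closed path. Each round composes a certain map of the integers with itself, so all merging is over after at most $\lceil\log_2(N-1)\rceil$ rounds. For uniformly random sampling phases, the number of distinct traces left is distributed as the absolute value of an $N$-step simple random walk. If one is left, which has probability about $\sqrt{8/(\pi N)}$, the algorithm halts. Otherwise it becomes a moving average with an explicit random rate, and contracts the path to a point.

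**Categories and Subject Descriptors:** I.3.5 [Computer Graphics]; G.3 [Probability and Statistics]

**General Terms:** Theory, Trajectories, Synchronization

## 1. INTRODUCTION

**Motivation.** Chazal et al. [6] smooth a GPS trace by replacing each window of consecutive samples with the average of similar windows from a collection of traces. Their strongest guarantee requires *synchronized* traces, which sample the path at the same places. Real traces are not synchronized. They also propose feeding the smoothed collection back into the algorithm. Four such rounds made their data look cleaner, but increased the error on one data set, and they name drift as one possible cause.

Averaging moves samples along the path as well as across it, so the iteration might create the synchronization that the analysis needs. This suggests a question. *Does iterated smoothing synchronize the traces, and what does it do when it fails?*

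**Input and Output.** The input consists of $N$ noisy traces of one closed path. They share a speed profile and a sampling interval, but each has its own sampling *phase*. We describe the output after every number of rounds.

**Algorithmic Framework.** We study the algorithm of [6], with one neighbor per trace or with $N$ neighbors overall. We show that its choices are governed by a dynamical system on the circle of phases, and then solve that system.

**Analysis.** For odd $N$ we obtain the following.

- The phases after any number of rounds have a closed form. They freeze into $K$ groups within $\lceil\log_2(N-1)\rceil$ rounds, and this bound is attained (Theorems 4.2 and 4.4).
- For uniform phases we find the exact laws of $K$, of the group sizes and of the freezing time. In particular, $\mathbb EK\sim\sqrt{2N/\pi}$, so more data makes synchronization less likely (Theorem 4.5).
- On a long curved path with noise, the algorithm follows this solution for all time, with high probability. It halts if $K=1$. Otherwise each round blurs the path by a further variance of $\Delta$ squared sampling intervals, until the path collapses (Theorem 4.7). As $N$ grows, $\Delta$ remains random and its mean tends to $5/96$.

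**Related Work.** The analysis in [6] covers a single round. That algorithm was motivated by the attraction method of Cao and Krumm [4], and is related to blurring mean shift [7] and non-local means [3]. Repeated averaging with *fixed* weights is known to act as a diffusion [15] and to shrink curves [16]. Here the neighbors are recomputed in every round, and the issue is which weights the algorithm ends up choosing.

The phase dynamics is the Riemannian consensus algorithm of Tron, Afsari and Vidal [17] on the circle, with the complete graph and step size $1/N$. They give sufficient conditions for consensus, and rule out other critical points when all agents lie in an open half circle. For uniform phases that event has probability $N2^{1-N}$ [18]. We determine the whole basin of consensus, whose probability is of order $N^{-1/2}$.

The same map is the Hegselmann–Krause model on a circle, with confidence radius half the perimeter. For smaller radii, Hegarty, Martinsson and Wedin [8] prove convergence with $O(N^4)$ changes of the influence graph, and show that the system need not freeze (see also [5]). With sinusoidal and related smooth couplings, almost every initial state synchronizes [14, 13]. We know of no earlier closed form, freezing time or cluster law for the map studied here.

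Two ingredients are borrowed. The candidate means of points on a circle form a regular polygon, as used by Hotz and Huckemann [10]; this is the formula in Lemma 4.1. The encoding of half-circle counts by a walk goes back to Hodges [9] and Ajne [1].

## 2. PRELIMINARIES

Fix $N=2h+1\ge3$ and a $C^\infty$ closed curve $f:\mathbb R/\mathbb Z\to\mathbb R^D$. The underlying path is $x\mapsto Lf(x/L)$, where the integer $L$ is the number of samples per lap. As $L$ grows, the path gets longer while the sample spacing and the noise keep their size.

The phases are $0\le\theta_1<\dots<\theta_N<1$, no two of which differ by exactly $1/2$. We merge all sampling times into one increasing sequence $x_{i+pN}=\theta_i+p$, where $p\in\mathbb Z$. The data are
$$y_k=Lf(x_k/L)+\epsilon_k,\qquad k\in\mathbb Z/NL\mathbb Z,$$
and each residue class modulo $N$ is one trace. As in [6], the errors are independent and identically distributed, with mean zero, $\mathbb E|\epsilon_k|^2=\sigma^2$ and $|\epsilon_k|\le M$.

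A window has $2n+1\le L$ samples. We let $L\to\infty$ with
$$n/\log L\to\infty,\qquad n/L\to\ell\in[0,1/2].$$
Call a closed curve $g$ *resolved* if $s\mapsto(g(s+u))_{|u|\le\ell}$ is injective on $\mathbb R/\mathbb Z$, and $g'$ does not vanish identically on any interval $[s-\ell,s+\ell]$. For $\ell=0$ this means that $g$ is simple and regular. For $\ell>0$, crossings and cusps are allowed.

Write $f(s)=\sum_\xi a_\xi e^{2\pi i\xi s}$. Its Gaussian moving average of variance $\tau$, and the rescaled shape of that average, are
$$f_\tau(s)=\sum_\xi a_\xi e^{-2\pi^2\xi^2\tau}e^{2\pi i\xi s},\qquad g_\tau=e^{2\pi^2\tau}(f_\tau-a_0).$$
Let $g_\infty$ be the first harmonic of $f$. Then $\tau\mapsto g_\tau$ is continuous from $[0,\infty]$ to $C^2$. We assume:

- **(H1)** $|f'|^2>2\sigma^2$ everywhere.
- **(H2)** $g_\tau$ is resolved for every $\tau\in[0,\infty]$.

For comparison, at constant velocity the speed condition of [6, Lemma 4.2] is roughly $|f'|^2\ge32\sigma^2$. Condition (H2) can often be checked on $f$ alone.

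**PROPOSITION 2.1.** *Condition (H2) holds in each of the following cases:*

*(a) $\ell>0$, $f$ is resolved, and $a_1\neq0$;*

*(b) $\ell$ is arbitrary, and $f$ is a simple regular plane curve with nowhere vanishing curvature.*

PROOF. See Appendix A. □

## 3. ALGORITHMIC FRAMEWORK

The iteration of [6, Sections 3 and 5.3] is the following. Our results hold for either choice in Step 2 and either choice in Step 3.

> **Algorithm 1** Iterated Smoothing
>
> **Input:** Samples $y^0=y$. **Output:** Collections $y^1,y^2,\dots$
>
> For $t=0,1,\dots$, and for all $k$ simultaneously:
>
> 1. *Lift.* Form the window $\hat y^t_k=(y^t_{k+rN})_{|r|\le n}$.
> 2. *Move.* Replace it with the barycenter of the nearest window from each trace, or of the $N$ nearest windows overall. A window counts as its own neighbor.
> 3. *Recover.* Let $y^{t+1}_k$ be the central entry of the moved window, or the average of all moved entries that represent sample $k$.

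Windows carry the Euclidean inner product divided by $2n+1$, with norm $\|\cdot\|$.

On a straight path without noise, the algorithm acts on the sampling times alone. A *schedule* is a nondecreasing sequence $(x_k)_{k\in\mathbb Z}$ with $x_{k+N}=x_k+1$ and $x_j-x_k\ne1/2$ for all $j,k$. Write $j\sim k$ when $|x_j-x_k|<1/2$.

The neighbors $j\sim k$ are consecutive integers, one from each residue class modulo $N$. Hence they form an interval $\{c(k)-h,\dots,c(k)+h\}$. We call $c$ the *center map*. It is nondecreasing, and $c(k+N)=c(k)+N$. The *phase dynamics* is
$$\Phi(x)_k=\frac1N\sum_{j\sim k}x_j,\qquad x^t=\Phi^t(x).$$

## 4. ANALYSIS

### 4.1 Solving the Phase Dynamics

Put $\bar x=\frac1N\sum_{|j|\le h}x_j$.

**LEMMA 4.1.** *We have $\Phi(x)_k=\bar x+c(k)/N$. Moreover, $\Phi(x)$ is a schedule with the same value of $\bar x$.*

PROOF. Sliding an interval of $N$ indices one place to the right increases the sum of the $x_j$ by $1$. This gives the formula. Since $N$ is odd, no multiple of $1/N$ equals $1/2$, so $\Phi(x)$ is a schedule. Finally, $\sum_{k\bmod N}\sum_{j\sim k}(x_j-x_k)=0$ because $\sim$ is symmetric. □

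The key fact is that one round replaces $c$ by $c\circ c$. We write $c^r$ for the $r$-fold composition.

**THEOREM 4.2.** *The center map of $x^t$ is $c^{2^t}$. Consequently, for $t\ge1$,*
$$x^t_k=\bar x+\frac{c^{2^{t-1}}(k)}{N}.$$

PROOF. The statements $x_j<x_k+\frac12$ and $x_k>x_j-\frac12$ are the same. In terms of $c$, this says
$$j\le c(k)+h\iff c(j)\le k+h.\tag{1}$$
Apply Lemma 4.1, and then (1) with $c(k)$ in place of $k$:
$$\Phi(x)_j<\Phi(x)_k+\tfrac12\iff c(j)\le c(k)+h\iff j\le c(c(k))+h.$$
So the center map of $\Phi(x)$ is $c^2$. Induction and Lemma 4.1 finish the proof. □

To find the orbits of $c$, put $z_i=x_{i+h}-\frac12$, so that $c(k)=\max\{i:z_i<x_k\}$. Define
$$W(u)=\max\{i:z_i\le u\}-\max\{k:x_k\le u\}-\tfrac12 .$$
This walk steps up at each $z_i$ and down at each $x_k$. Since $z_i+\frac12=x_{i+h}$ and $x_k+\frac12=z_{k+h+1}$, we have
$$W(u+\tfrac12)=-W(u).$$

A *crossing* is a step between $\frac12$ and $-\frac12$, in either direction. A half period contains $N$ steps and an odd number $K$ of crossings. We have $W(x_k)=c(k)-k-\frac12$, so the fixed points of $c$ are exactly the downward crossings. Thus $K$ is also the number of phases that have exactly $h$ others in the half circle ahead of them.

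Cut the walk just before each crossing. Each resulting *block* is a crossing followed by a Dyck path, or the mirror image of such a block. Let block $q$ have length $b_q=2m_q+1$. Blocks $q$ and $q+K$ are mirror images, and
$$b_1+\dots+b_K=N.$$

A Dyck path of length $2m$ encodes a rooted plane tree with vertices $0,\dots,m$ in breadth-first order. For $j<m$, vertex $j$ has one child for each up-step between the $j$th and $(j+1)$st down-steps. This is a standard bijection. Let $H$ be the largest height among the trees of the $K$ blocks.

**LEMMA 4.3.** *Under iteration of $c$, the indices of the down-steps of a positive block move to the downward crossing just after the block. Those of a negative block move to the crossing that begins it. The least number of iterations after which all have arrived is $H$.*

PROOF. Let a positive block have down-steps at $x_{k_0},\dots,x_{k_1-1}$, where $k_1=k_0+m$. It begins at $z_{k_0}$, and $c(k_1)=k_1$.

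For $j<m$, the number $c(k_0+j)-k_0$ counts the up-steps of the Dyck path before its $(j+1)$st down-step. This is the total number of children of vertices $0,\dots,j$. By induction, $c^r(k_0)-k_0$ is the number of non-root vertices of depth at most $r$. Hence $c^r(k_0)=k_1$ exactly when $r$ is at least the height of the tree. By monotonicity, the other indices arrive no later.

The negative block half a period later has down-steps with indices $k_0+h,\dots,k_1+h$, and the first of these is fixed. Applying (1) $r$ times gives
$$c^r(k_1+h)\le k_0+h\iff k_1\le c^r(k_0).$$
So this block takes the same number of iterations. □

Let $T$ be the first $t\ge1$ with $x^{t+1}=x^t$. We measure the remaining disagreement by
$$\Delta=\frac1{N^2}\sum_{k\bmod N}\ \sum_{j\sim k}(x^T_j-x^T_k)^2,$$
where $\sim$ refers to the schedule $x^T$.

**THEOREM 4.4.**

*(a) $T=1+\lceil\log_2\max(H,1)\rceil\le\lceil\log_2(N-1)\rceil$, and the bound is attained for every odd $N\geq 3$.*

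*(b) Exactly $K$ distinct phases survive. The group sizes are $(b_q+b_{q+1})/2$, for $q$ modulo $K$. The gaps between consecutive surviving phases are these same numbers divided by $N$, in some order.*

*(c) The remaining disagreement is*
$$\Delta=\frac1{12}\Big(1-\sum_{q=1}^K(b_q/N)^3\Big).\tag{2}$$

PROOF. (a) The orbits of $c$ are monotone, so Theorem 4.2 and Lemma 4.3 give the formula. The bound follows from $H\le h$. Every sequence of $N$ steps arises from some choice of phases, so we may take a single block whose tree is a path with $h$ edges.

(b) The crossing between a positive block $q$ and block $q+1$ attracts $m_q+1+m_{q+1}$ indices. The next fixed point is $m_{q+1}+m_{q+2}+1$ indices further on. Since $K$ is odd, the positive blocks in one period represent every residue modulo $K$ once.

(c) Let $c_*=c^H$ and $\eta(j)=c_*(j)-j$. In the final schedule, $j\sim k$ means $|j-c_*(k)|\le h$, and
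$$j-c_*(k)=N(x^T_j-x^T_k)-\eta(j).$$
Square this identity and sum over the pairs $j\sim k$ in one period. The cross term vanishes, because $\sum_{k\sim j}(x^T_j-x^T_k)=0$ at a fixed point of $\Phi$. Therefore
$$\frac{N^2(N^2-1)}{12}=N^4\Delta+N\sum_{j\bmod N}\eta(j)^2.$$
By Lemma 4.3, the last sum is $2\sum_q(1^2+\dots+m_q^2)=\frac1{12}\big(\sum_qb_q^3-N\big)$. Substitution gives (2). □

Thus the phases synchronize exactly when just one of them splits the others evenly. If they do not, then $b_q+b_{q+1}\le N-1$ for every $q$. In that case every group holds fewer than half of the traces, every gap is less than $1/2$, and $\Delta>0$.

### 4.2 Random Phases

Let $S$ be a simple random walk and $B$ a standard Brownian motion, both started at $0$. Let $V_1\ge V_2\ge\cdots$ be the lengths of the components of $\{s\in[0,1]:B_s\ne0\}$. Their law is the Poisson–Dirichlet distribution with parameters $(1/2,0)$ [12].

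**THEOREM 4.5.** *Let the phases be $N$ independent uniform points of the circle.*

*(a) $K$ has the law of $|S_N|$. In particular,*
$$\mathbb P(K=1)=2^{1-N}\binom Nh\sim\sqrt{\frac8{\pi N}},\qquad \mathbb EK\sim\sqrt{\frac{2N}\pi}.$$

*(b) $H$ has the law of $\max_{0\le j\le N}|S_j-S_N/2|-\frac12$. Hence $T-\frac12\log_2N$ is bounded in probability.*

*(c) As $N\to\infty$, $\Delta$ converges in law to $\frac1{12}(1-\sum_iV_i^3)$, and $\mathbb E\Delta\to5/96$.*

PROOF. Condition on the phases modulo $1/2$. Each phase contributes a down-step or an up-step to $W$ on $[0,\frac12)$, according to which half of the circle contains it. These $N$ steps are independent fair signs, and they determine $W$ by antiperiodicity.

Number the blocks so that the first step lies in block $K$. A sequence of signs is then equivalent to the following data: the $K$ Dyck paths, the sign of block $K$, and the position of the first step in that block. So each list $(b_1,\dots,b_K)$ of odd positive integers with sum $N$ has probability
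$$2^{-N}\cdot2b_K\prod_{q=1}^K\mathrm{Cat}(m_q),\qquad \mathrm{Cat}(m)=\frac1{m+1}\binom{2m}m.\tag{3}$$
Given the list, the Dyck paths are independent and uniform.

(a) Among walks of length $b=2m+1$, exactly $\mathrm{Cat}(m)$ first reach $-1$ at their last step. By reflection, exactly $2\binom bm=2b\,\mathrm{Cat}(m)$ never reach $-2$.

Hence (3) is also the law of the following list. Run $S$ for $N$ steps, and let $K-1$ be the largest even integer not exceeding $-\min S$. Cut $[0,N]$ at the first visits to $-1,\dots,-(K-1)$, and record the lengths of the pieces. Reflection gives $\mathbb P(-\min S=j)=\mathbb P(S_N\in\{j,j+1\})$. So for odd $k\geq1$,
$$\mathbb P(K=k)=\mathbb P(-\min S\in\{k-1,k\})=2\,\mathbb P(S_N=k).$$

(b) The breadth-first code and the contour code are both bijections between Dyck paths and plane trees. Under the contour code, the height of the tree is the height of the path. Given the block lengths, $H$ therefore has the same law as $\max|W|-\frac12$. On a half period, $W$ takes the values $S_j-S_N/2$. By Donsker's theorem, $H/\sqrt N$ converges in law to $\max_{s\le 1}|B_s-B_1/2|$, which is positive and finite. Now apply Theorem 4.4(a).

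(c) Use the cutting in (a), and couple the walks so that their rescalings converge uniformly to $B$ almost surely. The sum $\sum_q(b_q/N)^3$ is the volume of the set of triples in $[0,1]^3$ that lie in a single rescaled piece.

For almost every $s<s'$, we have $\min_{[s,s']}B\ne\min_{[0,s]}B$. If the first minimum is larger, then for large $N$ there is no cut between $Ns$ and $Ns'$. If it is smaller, the running minimum of $S$ drops by an unbounded amount there, so there is a cut. By dominated convergence, $\sum_q(b_q/N)^3$ tends to the sum of the cubed lengths of the intervals on which the running minimum of $B$ is constant. By Lévy's theorem, these lengths have the law of $(V_i)$.

For the mean, recall that $B$ has no zero in $(s,s')$ with probability $\mathbb P(Z\le s/s')$, where $Z$ has the arcsine law. The ratio of the least to the greatest of three uniform variables exceeds $z$ with probability $(1-z)^2$. So $\mathbb E\sum V_i^3=\mathbb E(1-Z)^2=3/8$. □

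The limit in (c) is almost surely positive. It is also not constant, since $V_1$ is close to $1$ with positive probability. A larger database therefore neither removes the disagreement nor makes it predictable.

### 4.3 Connection with Moving Average

We now return to noisy traces of a curved path. For an $NL$-periodic sequence $\phi$, let $\bar\phi$ be its mean, and let $(P_t\phi)_k$ be the average of $\phi_j$ over the neighbors $j\sim k$ in the schedule $x^t$. Each $P_t$ is symmetric and stochastic. From round $T$ on, it equals a single moving average $P$.

Constants may depend on $f$, the phases, the noise law and $\ell$, but not on $L$ or the round.

**LEMMA 4.6.** *Suppose $K>1$. There is $\lambda=\exp\big(-2\pi^2\Delta L^{-2}(1+O(L^{-2}))\big)$ such that, for large $L$ and all $\nu\ge1$:*

*(a) $\|P^\nu\phi-\bar\phi\|_\infty\le C\lambda^\nu\|\phi\|_\infty$ for every $\phi$;*

*(b) $\sum_jP^\nu(k,j)^2\le C(\nu^{-1/2}+L^{-1})$ for every $k$;*

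*(c) if $u_k=Lf(x^T_k/L)$ and $\tau=\Delta\nu/L^2$, then*
$$(P^\nu u)_k=\bar u+\lambda^\nu\big(Lg_\tau(x^T_k/L)+O(1/L)\big).$$

PROOF. See Appendix B. □

The error in (c) shrinks at the same rate as the curve. This lets us control the nearest neighbors for all time.

**THEOREM 4.7.** *Fix $N$ and the phases, and assume (H1) and (H2). With probability tending to $1$ as $L\to\infty$, Algorithm 1 has all of the following properties.*

*(a) In every round $t\geq0$, it selects exactly the neighbors $j\sim k$ of the schedule $x^t$.*

*(b) For $t\ge T$, the collection $y^t$ contains exactly $K$ distinct traces, up to cyclic renumbering of samples.*

*(c) If $K=1$, then $y^t=y^T$ for all $t\ge T$. If $K>1$, every sample converges to the centroid $\bar y$ of the input as $t\to\infty$.*

*(d) For all $t$ and $k$,*
$$\big|y^t_k-Lf_{\Delta t/L^2}(x^t_k/L)\big|\le C.$$

PROOF. See Appendix C. □

The path has size of order $L$, while the error in (d) is bounded. So $t$ rounds act as a Gaussian moving average with a standard deviation of $\sqrt{\Delta t}$ sampling intervals. Conditioning on the phases and applying Theorem 4.5 answers our question.

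**COROLLARY 4.8.** *Assume (H1) and (H2), and let the phases be independent, uniform and independent of the noise. As $L\to\infty$, the probability that Algorithm 1 merges all traces and halts tends to $2^{1-N}\binom Nh$. The probability that it contracts the collection to a point tends to $1-2^{1-N}\binom Nh$.*

## 5. VARIATIONS

### 5.1 Non-Uniform Phases

If the traces have a preferred phase, far fewer groups survive.

**PROPOSITION 5.1.** *Let the phases be independent with a continuous density $\rho$ on the circle, and put $G(u)=\int_u^{u+1/2}\rho$. Then*
$$\mathbb EK=N\binom{2h}h\int_0^1\rho(u)\,G(u)^h(1-G(u))^h\,du.$$
*Suppose that $G=\frac12$ only at $u_0$ and $u_0+\frac12$, where the density takes values $p>q$. Then $\mathbb EK\to(p+q)/(p-q)$.*

PROOF. The formula follows because $K$ counts the phases with exactly $h$ others in the half circle ahead. For the limit, write $4G(1-G)=1-4(G-\frac12)^2$, and note that $|G'|=p-q$ at both special points. By Laplace's method, the integral is asymptotic to
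$$4^{-h}\,\frac{p+q}{2(p-q)}\sqrt{\pi/h}.$$
Finally, $N\binom{2h}h4^{-h}\sim2\sqrt{h/\pi}$. □

In particular, if $q=0$, the phases synchronize with probability tending to one.

### 5.2 An Even Number of Traces

For even $N$, exact ties arise from an open set of inputs. For example, the phases $0,\ 0.1,\ 0.4,\ 0.7$ move to $0.05,\ 0.05,\ 0.3,\ 0.8$, and the last two are antipodal. The next round then depends on how noise and curvature break the tie. Our theorems do not cover this case, although they apply after one trace is discarded.

## 6. EXAMPLES AND EVALUATION

The values in this section come from the formulas above. We report no experiments on GPS data.

Take the phases $0,\ 0.1,\ 0.3,\ 0.45,\ 0.55$, which lie in no half circle. The center map sends $1,\dots,5$ to $2,3,3,3,4$. One round gives $0.08,\ 0.28,\ 0.28,\ 0.28,\ 0.48$. After the second, every phase is $0.28$ and the algorithm halts.

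Now move the last phase from $0.55$ to $0.7$. The center map becomes $2,2,3,3,5$, and the phases freeze at $0.11,\ 0.11,\ 0.31,\ 0.31,\ 0.71$. The block lengths are $3,1,1$, so $\Delta=8/125$. A circular path then loses half its radius in about $0.55L^2$ rounds.

| $N$ | All phases in a half circle | $\mathbb P(K=1)$ | $\mathbb EK$ | $\mathbb E\Delta$ |
|---|---|---|---|---|
| 3 | 3/4 | 3/4 | 3/2 | 1/54 |
| 5 | 5/16 | 5/8 | 15/8 | 1/40 |
| 7 | 7/64 | 35/64 | 35/16 | 45/1568 |
| large | $N2^{1-N}$ | $\sim\sqrt{8/(\pi N)}$ | $\sim\sqrt{2N/\pi}$ | $\to5/96$ |

**Table 1:** Outcomes for uniform phases.

## 7. CONCLUSION

Iterated smoothing usually fails to synchronize a large collection with uniform phases. It leaves about $\sqrt N$ interleaved groups, which keep averaging one another and contract the path at the rate given by (2). In this model the drift suspected in [6] is real, even without noise. The analysis also gives a stopping rule that needs no map: after $\lceil\log_2(N-1)\rceil$ rounds, no further traces merge. Even $N$, traces with different speeds or partial coverage, and windows of bounded length remain open.

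## APPENDIX

## A. PROOF OF PROPOSITION 2.1

PROOF. (a) For $\tau\in(0,\infty]$, the curve $g_\tau$ is real analytic with first Fourier coefficient $a_1\ne0$. So its derivative cannot vanish on an interval. If its windows at $s$ and $s+d$ agree, then $g_\tau(\cdot+d)=g_\tau$ everywhere, which forces $e^{2\pi id}=1$.

(b) For each unit vector $w$, the function $\langle f',w\rangle$ has exactly two zeros, both simple. We use Sturm's theorem [2]: for a nonzero solution of the heat equation on the circle, the number of zeros never increases, and it drops across any time at which there is a multiple zero. A function of mean zero has at least two zeros. Hence $\langle g_\tau',w\rangle$ has exactly two zeros, both simple, for every finite $\tau$.

The same holds for $\tau=\infty$. Indeed, some trigonometric polynomial of degree one has the same signs as $\langle f',w\rangle$. Their product has positive integral, so the first harmonic of $\langle f',w\rangle$ is nonzero.

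If $g_\tau'(s)=0$, choosing $w\perp g_\tau''(s)$ gives a multiple zero. If $g_\tau(s)=g_\tau(s')$ with $s\ne s'$, choose $w\perp g'_\tau(s)$. This gives a zero at $s$, and Rolle's theorem gives two more. Both cases are impossible, so $g_\tau$ is regular and simple. □

## B. PROOF OF LEMMA 4.6

PROOF. Write $x=x^T$, and treat each coordinate of $\mathbb R^D$ separately. We use the standard Floquet decomposition of a periodic operator. For an $N$-periodic sequence $w$,
$$P(e^{i\omega x}w)=e^{i\omega x}A(\omega)w,\qquad (A(\omega)w)_k=\frac1N\sum_{j\sim k}e^{i\omega(x_j-x_k)}w_j.$$
The $N\times N$ matrix $A(\omega)$ is Hermitian and analytic in $\omega$, and $A(0)$ is the orthogonal projection onto constants.

*Small frequencies.* For small $|\omega|$, the top eigenvalue $\Lambda(\omega)>\frac12$ is simple and analytic, and the other eigenvalues lie in $[-\frac12,\frac12]$. The function $\Lambda$ is even, because $A(-\omega)=\overline{A(\omega)}$.

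Since $\Phi(x)=x$, we have $A(\omega)\mathbf 1=\mathbf 1+O(\omega^2)$. So the component of $\mathbf 1$ orthogonal to the top eigenvector is $O(\omega^2)$. It follows that
$$\Lambda(\omega)=\tfrac1N\,\mathbf 1^{\mathsf T}A(\omega)\mathbf 1+O(\omega^4)=1-\tfrac12\Delta\omega^2+O(\omega^4),$$
and, uniformly in $\nu$,
$$A(\omega)^\nu\mathbf 1=\Lambda(\omega)^\nu\big(\mathbf 1+O(\omega^2)\big).\tag{4}$$
Put $\omega_\xi=2\pi\xi/L$ and $\lambda=\Lambda(\omega_1)$. Apply the mean value theorem to $\log\Lambda$ as a function of $\omega^2$. For $\xi\ne0$ and $|\omega_\xi|$ below a small constant, this gives
$$\log\frac{\Lambda(\omega_\xi)}\lambda=-\frac{2\pi^2\Delta(\xi^2-1)}{L^2}\big(1+O(\xi^2/L^2)\big).\tag{5}$$

*Other frequencies.* We claim that $\|A(\omega)\|<1$ for $0<|\omega|\le\pi$. Otherwise some nonzero $\phi=e^{i\omega x}w$ satisfies $P\phi=\pm\phi$ on $\mathbb Z$. At an index $k$ where $|\phi_k|$ is maximal, all neighbors, including $k$ itself, must carry the same value. Since $K>1$, all gaps are below $1/2$, so $k\pm1\sim k$. Hence $\phi$ is constant, which contradicts $\phi_{k+N}=e^{i\omega}\phi_k$.

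By compactness and (5), there is $\beta>0$ such that, for large $L$,
$$\|A(\omega_\xi)\|\le\lambda e^{-\beta(\xi^2-1)/L^2}\le e^{-\beta\xi^2/L^2},\qquad 1\le|\xi|\le L/2.\tag{6}$$

(a) For $\nu\le L^2$, the claim holds because $P$ is stochastic and $\lambda^\nu$ is bounded below. For larger $\nu$, write $\phi=\sum_{-L/2<\xi\le L/2}\phi^\xi$, where
$$\phi^\xi_k=\frac1L\sum_{p\bmod L}e^{-i\omega_\xi p}\phi_{k+pN}.$$
Each $\phi^\xi$ has the form $e^{i\omega_\xi x}w$ with $\|w\|_\infty\le\|\phi\|_\infty$, and $P\phi^0=\bar\phi$. By (6), the remaining terms contribute at most $\sqrt N\lambda^\nu\|\phi\|_\infty\sum_{\xi\ne0}e^{-\beta(\xi^2-1)}$.

(b) The sum equals $P^{2\nu}(k,k)$. The diagonal of $P^{2\nu}$ is nonnegative and $N$-periodic, so
$$P^{2\nu}(k,k)\le\frac{\operatorname{tr}P^{2\nu}}L\le\frac NL\sum_{\xi\in\mathbb Z}e^{-2\beta\nu\xi^2/L^2}\le C(L^{-1}+\nu^{-1/2}).$$

(c) Expand $u=L\sum_\xi a_\xi e^{i\omega_\xi x}$. Since $f$ is smooth, the terms with $|\xi|>\sqrt L$ total $O(1/L)$. By (a), their image under $P^\nu$ is their mean plus $O(\lambda^\nu/L)$.

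The terms with $1\le|\xi|\le\sqrt L$ have mean zero. For these, use (4), (5) and the bound $|e^{-z(1+\delta)}-e^{-z}|\le C|\delta|$, valid for $z\ge0$ and $|\delta|\le\frac12$. We obtain
$$\lambda^{-\nu}A(\omega_\xi)^\nu\mathbf 1=e^{-2\pi^2(\xi^2-1)\tau}\mathbf 1+O(\xi^2/L^2).$$
Multiply by $La_\xi e^{i\omega_\xi x}$ and sum, using $\sum\xi^2|a_\xi|<\infty$. □

## C. PROOF OF THEOREM 4.7

PROOF. For the purposes of the proof, define $y^{t+1}=P_ty^t$ and $\epsilon^{t+1}=P_t\epsilon^t$, starting from the data and the errors. We will show that, with probability tending to one, for all $t$ and $k$,
$$\|\hat y^t_j-\hat y^t_k\|<\|\hat y^t_{j'}-\hat y^t_k\|\quad\text{if}\quad|x^t_j-x^t_k|<\tfrac12<|x^t_{j'}-x^t_k|\le\tfrac L2.\tag{7}$$

Given (7), both rules in Step 2 of the algorithm select the indices $j\sim k$. Since $P_t$ commutes with the shift by $N$, the moved windows are exactly the windows of $P_ty^t$. Both rules in Step 3 then return $P_ty^t$. So (7) implies (a) by induction.

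All error terms below are uniform in the indices and the round.

*Step 1: Windows without noise.* Let $g$ be one of the curves $g_\tau$, let $x$ be a schedule, and put $u_k=Lg(x_k/L)$. For $d=x_j-x_k$ with $|d|\le L/2$,
$$u_{j+rN}-u_{k+rN}=d\,\Gamma\Big(\frac{x_k+r}L,\frac dL\Big),\qquad\Gamma(s,\delta)=\int_0^1g'(s+\alpha\delta)\,d\alpha.$$
The average of $|\Gamma(s+r/L,\delta)|^2$ over $|r|\le n$ converges uniformly to $\frac12\int_{-1}^1|\Gamma(s+\ell\alpha,\delta)|^2d\alpha$. By (H2), this limit is positive and continuous on the compact set of triples $(\tau,s,\delta)$ with $|\delta|\le\frac12$.

Put $v_g(x)=(g'((x+r)/L))_{|r|\le n}$. It follows that there are constants $\kappa,C_0>0$ such that, for large $L$,
$$\kappa|d|\le\|\hat u_j-\hat u_k\|\le C_0|d|,\qquad\|v_g(x_k)\|\ge\kappa.\tag{8}$$
Set $R=(C_0+4M+1)/\kappa$. For $|d|\le R$, Taylor's theorem gives
$$\hat u_j-\hat u_k=d\,v_g(x_k)+O(1/L).\tag{9}$$
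These statements also hold for $f=g_0+a_0$.

*Step 2: The noise.* Let $t_0=T+\lceil\sqrt L\rceil$. We claim that, with probability tending to one:

- **(N1)** $\langle\hat\epsilon_j,\hat\epsilon_k\rangle$ is $\sigma^2+o(1)$ if $j\equiv k\pmod{NL}$, and is $o(1)$ otherwise;
- **(N2)** $\langle\hat\epsilon_j,v_f(x)\rangle=o(1)$ for all $j$ and all real $x$;
- **(N3)** if $K>1$, then $\|\epsilon^{t_0}\|_\infty=o(1)$.

We use McDiarmid's inequality [11]. If changing the $i$th of several independent variables changes a function by at most $\gamma_i$, then the function deviates from its mean by more than $\delta$ with probability at most $2\exp(-2\delta^2/\sum\gamma_i^2)$.

The quantities in (N1) and (N2) have the stated means, and $\sum\gamma_i^2=O(1/n)$. Take $\delta=(\log L/n)^{1/4}$ and a union bound over the $O(L^2)$ cases, with $x$ an integer modulo $L$. Rounding $x$ costs $O(1/L)$.

For (N3), write $\epsilon^{t_0}=P^{t_0-T}P_{T-1}\cdots P_0\,\epsilon$. Each $P_t$ is a Euclidean contraction. So by Lemma 4.6(b), every row of this product has squared norm $O(L^{-1/4})$. Apply the inequality to each coordinate with $\delta=L^{-1/16}$.

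From now on we assume (N1)–(N3).

*Step 3: Rounds $t\le t_0$.* The time $x^{t+1}_k$ is the mean of the neighboring times. So by Taylor's theorem, $P_t$ maps $Lf(x^t/L)$ to $Lf(x^{t+1}/L)+O(1/L)$. Hence
$$y^t_k=Lf(x^t_k/L)+\epsilon^t_k+O(t/L).\tag{10}$$
Each $\hat\epsilon^t_k$ is a convex combination of the original error windows. It therefore has norm at most $M$ and inherits (N2).

Put $d=x^t_j-x^t_k$. By (8), windows with $|d|>R$ are at distance at least $\kappa R-2M-o(1)$. Neighbors are at distance at most $C_0/2+2M+o(1)$, which is smaller. For $|d|\le R$, (9) and (N2) give
$$\|\hat y^t_j-\hat y^t_k\|^2=d^2\|v_f(x^t_k)\|^2+\|\hat\epsilon^t_j-\hat\epsilon^t_k\|^2+o(1).\tag{11}$$

For $t=0$, the noise term in (11) is $2\sigma^2+o(1)$ whenever $j\ne k$. The values of $|d|$ stay a fixed distance from $1/2$, so (7) follows.

For $t\ge1$, we first bound the noise term. Each $\hat\epsilon^1_k$ is an average of $N$ distinct error windows. By (N1), any two such averages have squared distance at most $2\sigma^2/N+o(1)$. All later error windows lie in their convex hull, so they obey the same bound.

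By Lemma 4.1, neighbors have $|d|\le h/N$, and all other indices have $|d|\ge(h+1)/N$. Since $(h+1)^2-h^2=N$, the right side of (7), squared, exceeds the left side, squared, by at least
$$\frac{\min|f'|^2-2\sigma^2}N-o(1).$$
This is positive by (H1).

*Step 4: Later rounds.* For $t\ge1$, indices with $x^t_j=x^t_k$ had the same neighbors in the preceding round, by Lemma 4.1. Hence $y^t_j=y^t_k$. If $K=1$, then $P$ averages only equal samples, so $y^t=y^T$ for all $t\geq T$, and (7) persists.

Suppose $K>1$ and $t>t_0$. Put $\nu=t-T$ and $\tau=\Delta\nu/L^2$. Consider the three terms of (10) at time $T$. Apply Lemma 4.6(c) to the first, and Lemma 4.6(a) to the $O(1/L)$ remainder. For the noise, apply Lemma 4.6(a) from time $t_0$, using (N3) and $\lambda^{t_0-T}\to1$. Every $P_t$ preserves the mean, so
$$y^t_k=\bar y+\lambda^\nu\big(Lg_\tau(x^T_k/L)+o(1)\big).\tag{12}$$
By (8) and (9), the quantity $\lambda^{-\nu}\|\hat y^t_j-\hat y^t_k\|$ equals $|d|\,\|v_{g_\tau}(x^T_k)\|+o(1)$ when $|d|\le R$. Otherwise it is at least $\kappa R-o(1)$. Neighbors and non-neighbors differ in $|d|$ by at least $1/N$, so (7) holds. This proves (a).

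*Step 5: The remaining claims.* Traces with the same final phase coincide, by Step 4. Conversely, equal windows select the same neighbors, so by (a) and Lemma 4.1 they have the same final phase. This proves (b).

Part (c) follows from Step 4 and (12), since $\lambda<1$.

Part (d) follows from (10) when $t\le t_0$, and hence for all $t$ when $K=1$. Otherwise it follows from (12), because $\lambda^\nu=e^{-2\pi^2\tau}+O(L^{-2})$ and $\bar y=La_0+O(1)$. Replacing $\tau$ by $\Delta t/L^2$ changes $Lf_\tau$ by only $O(1/L)$. □
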